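# WHEN CACHED SCORES SYNCHRONIZE: THE CRITICAL AGE BONUS FOR GRADIENT-ALIGNMENT SELECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Order-RFT ranks prompts by a cached gradient-alignment score plus a linear age bonus. The score is measured against an average of previously selected gradients, so the selector responds to its own output, almost one pass over the data later. We ask how large the age bonus must be to keep this loop stable. For large batches and long passes, we find a sharp, explicit threshold for stability near a stationary point. On the stable side, selection preconditions the pool gradient and the iterates converge locally to the uniform-pool optimum, up to sampling error. On the unstable side, prompts with similar gradients bunch into the same batches, and an arbitrarily small pool gradient produces updates of constant size. With a short averaging memory, stability also limits the amplification of the gradient to about $s/(s-q)$, where $q$ of $s$ candidates are kept. The results concern the finite stochastic algorithm from its own initialization, with constants independent of the model dimension.

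## 1 INTRODUCTION

Online data selection changes the distribution of gradients that an optimizer sees. In reinforcement fine-tuning (RFT), fresh scores require expensive rollouts, so stored scores are attractive. Stored scores go stale, which motivates a bonus for time spent unselected (Jiang et al., 2021). Order-RFT (Anonymous, 2027) adds such a bonus to the alignment between a prompt's last gradient and an exponential moving average (EMA) of selected gradients. Its analysis bounds the error of a fresh score and the delay before a prompt is revisited. Its authors note that these results do not give convergence to the uniform-pool optimum.

Other theories of selection do not settle this. Ordered SGD and OrderDP have guarantees for rank-weighted objectives (Kawaguchi & Lu, 2020; Jin et al., 2026). Fan et al. (2026) compute the one-step gain from fresh Gaussian scores with a frozen reference. Chen et al. (2026) give a convergence bound for arbitrary selectors in which the selector's gradient error remains as a term. For Order-RFT that error has its own dynamics: a biased batch tilts the EMA, the EMA changes the stored scores, and those scores bias a later batch.

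We therefore ask: **when does the cache sort the pool by gradient direction, and how much age bonus prevents it?** Let $\kappa$ be the score scale, $\lambda$ the age coefficient, and $\Sigma$ the covariance across prompts of their expected gradients. The answer compares the *gain* $g=\kappa\|\Sigma\|/\lambda$ with an explicit number $g_c\le1$.

❶ *Below the threshold, selection is a preconditioner.* Near a stationary point, the batch gradient is $(I-\kappa\Sigma/\lambda)^{-1}$ times the pool gradient, up to small errors. This gives local convergence to the uniform-pool optimum for every $g<g_c$. A sufficiently large $\lambda$ also gives a global nonconvex guarantee.

❷ *Above the threshold, batches bunch.* A pool gradient of size $\delta$ grows into a batch gradient of constant size within $O(\log(1/\delta))$ passes. For $g_c<g\le1$ the growth is oscillatory. We also give a pool on which the iterates keep leaving the optimum, however small the learning rate.

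❸ *Stability limits what alignment can gain.* The preconditioner has norm below $1/(1-g_c)$. At the window size and EMA decay used for Order-RFT, the formula gives $g_c\approx0.23$ and a limit of about $1.30$. An EMA memory of about one and a half passes raises $g_c$ to $1$.

The main tool is a balance law for the selection bias. Its uncoupled part is the known normalization equation for point processes with dead time (Deger et al., 2010), and studying synchrony through a characteristic equation is standard for such populations (Gerstner, 2000). The closest model we know is that of Escaff et al. (2012), whose refractory period depends on the population state at release. They show that its stationary states have no Hopf instability. A cached score is instead fixed when the wait begins, and this delay does produce one. We derive the law for top-$q$ selection from an arbitrary pool, with a quadratic remainder, and then determine its threshold.

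## 2 PRELIMINARIES

**The selector.** There are $n$ prompts. Prompt $i$ has a stored score $\hat u_i$ and a timestamp $t_i$, both initially zero. At step $t\ge1$, Order-RFT draws a uniform window of $s$ prompts. It selects the set $Q_t$ of the $q<s$ candidates with largest priority $\hat u_i+\lambda(q/n)(t-t_i)$, using fresh uniform tie breaks. Each selected prompt independently produces a direction $d_i^t\sim P_i(\theta_t)$. With $m_0=0$, the updates are

$$
b_t=\frac1q\sum_{i\in Q_t}d_i^t,\qquad \theta_{t+1}=\theta_t+\eta b_t,\qquad m_t=\alpha m_{t-1}+(1-\alpha)b_t .
$$

For $i\in Q_t$, the algorithm sets $t_i=t$ and $\hat u_i=\mathrm{clip}_{[-B_u,B_u]}(\kappa\langle m_{t-1},d_i^t\rangle)$. Order-RFT uses $\kappa=\eta/(s-1)$ and calibrates $\lambda$ to the score scale.

**Pool statistics.** Let $h_i(\theta)$ be the mean of $P_i(\theta)$, and put

$$
\mu=\frac1n\sum_i h_i,\qquad \Sigma=\frac1n\sum_i(h_i-\mu)(h_i-\mu)^\top .
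$$

We write $\mu_t,\Sigma_t$ for their values at $\theta_t$. Rollout noise does not enter $\Sigma$. For on-policy, sequence-level GRPO (Shao et al., 2024) with binary rewards and no KL term, $h_i$ is the gradient of a fixed increasing function of the success probability on prompt $i$ (Davis & Recht, 2025). In that case $\mu=\nabla J$ for a fixed uniform-pool objective $J$.

**Dimensionless parameters.** A *pass* consists of $N=n/q$ steps. To avoid rounding, assume that $q$ and $s$ divide $n$. Define

$$
\rho=\frac qs,\quad L=1-\rho,\quad \alpha=e^{-1/(\varepsilon N)},\quad \nu=\eta N,\quad \gamma=\frac\kappa\lambda,\quad B=\frac{B_u}\lambda .
$$

Thus $\varepsilon$ is the EMA memory in passes and $\nu$ is the learning rate per pass. For a horizon $T$ and failure probability $p\le1/2$, set

$$
\xi=\frac1N+\sqrt{\frac{\log(NT/p)}q}.
$$

Constants $c,C>0$ may change between occurrences. They may depend on $\rho,\varepsilon,\gamma,B$, on the constant $\Lambda$ below, and on quantities fixed in a statement. They do not otherwise depend on the pool, its size, the dimension, $q$, $\eta$, $p$ or $T$.

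## 3 MAIN RESULTS

We first reduce the selector to one delay equation, and then determine when that equation is stable.

### 3.1 A Balance Law for the Selection Bias

**Problem Definition.** We study the bias $z_t=b_t-\mu_t$, with $z_t=m_t=0$ for $t\le0$. For $\chi\ge0$, the recent size of the updates is measured by

$$
a_t=\xi+\max_{1\le u<t}e^{-\chi(t-u)/N}\|b_u\|,\qquad a_1=\xi .
$$

**Assumption 3.1** (Bounded, Lipschitz directions)**.** Every direction has norm at most $1$. For all $i,\theta,\theta'$, some coupling of $d\sim P_i(\theta)$ and $d'\sim P_i(\theta')$ satisfies $\mathbb E\|d-d'\|\le\Lambda\|\theta-\theta'\|$.

This assumption is in force throughout. The bound $1$ is a choice of units and does not affect $g=\gamma\|\Sigma\|$.

**Proposition 3.2** (Balance law)**.** *There are $c_0,\chi_0>0$ and an event $\mathcal G$ of probability at least $1-p$ on which the following holds. Let $\chi\in[0,\chi_0]$, $\xi\le c_0$, $\nu\le1$ and $t\le T$. If $\gamma\|b_u\|\le c_0$ for all $u<t$, then*

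$$
\|z_t\|\le C\big((\gamma+\nu)a_t+\xi\big). \tag{1}
$$

*If also $\gamma\|b_u\|\le B$ for all $u<t$, then*

$$
\rho z_t+\frac1N\sum_{u=t-LN}^{t-1}z_u=\gamma\Sigma_t\,m_{t-LN}+O(a_t^2+\nu a_t+\xi). \tag{2}
$$

*The constants depend only on $\rho,\varepsilon,\Lambda$ and an upper bound for $\gamma$.*

A batch is nearly a uniform sample of the $\rho n$ prompts of highest priority. The other prompts are roughly those selected in the last $LN$ steps. The centered gradients of these two groups sum to zero, which gives the left side of (2). Cached scores move prompts across the boundary between the groups, which gives the right side. The proof is in Appendix A.

### 3.2 The Critical Gain

Put $G(\omega)=\sqrt{\rho^2+\varepsilon^2+\rho^2\varepsilon^2\omega^2}$. Let $\omega_*$ be the least positive solution of

$$
\Phi(\omega):=L\omega+\arctan(\rho\omega)+\arctan(\varepsilon\omega)-\arctan(\omega G(\omega))=2\pi,
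$$

and define

$$
\boxed{\,g_c=\min\{1,\ G(\omega_*)-\varepsilon\}.\,} \tag{3}
$$

In an eigendirection of $\gamma\Sigma$ with eigenvalue $g$, the continuous-time form of (2) has characteristic equation

$$
\Gamma(\zeta):=(1+\varepsilon\zeta)\,\frac{(1+\rho\zeta)e^{L\zeta}-1}{\zeta}=g. \tag{4}
$$

**Proposition 3.3** (Characteristic roots)**.** *We have $2\pi\le\omega_*\le2\pi/L$. For $0\le g<g_c$, equation (4) has no root with $\operatorname{Re}\zeta\ge0$. For $g\ge g_c$, such roots exist, are simple, and are finite in number. Their largest real part $\sigma(g)$ is increasing in $g$ and is positive for $g>g_c$. Finally, $\Gamma(0)=1$ and $\Gamma'>0$ on $[0,\infty)$.*

#### 3.2.1 BELOW THE THRESHOLD

**Theorem 3.4** (Selection as preconditioning)**.** *Fix $g_0<g_c$, and let $\nu,\xi\le c$. Suppose $t\le T$, and that $\gamma\|\Sigma_u\|\le g_0$ and $\|\mu_u\|\le c$ for all $u\le t$. Then, on $\mathcal G$,*

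$$
\big\|b_t-(I-\gamma\Sigma_t)^{-1}\mu_t\big\|\le C\big(e^{-ct/N}+\|\mu_t\|+\nu\big)\|\mu_t\|+C\xi .
$$

The analysis of Order-RFT bounds the selection bias by $2(1-q/s)$ in our units. Theorem 3.4 shows that the bias vanishes with the pool gradient, up to $O(\xi)$.

**Corollary 3.5** (Convergence on the uniform pool)**.** *Suppose $\mu=\nabla J$ and $\nu,\xi\le c$. The following hold on $\mathcal G$.*

*(a) Let $\theta^*$ be stationary. Suppose that, on a ball around $\theta^*$, $J$ is strongly concave and $\gamma\|\Sigma\|\le g_0<g_c$. Constants may depend on $g_0$, the radius and the modulus of concavity. If $\|\theta_1-\theta^*\|\le c$, then for all $t\le T$,*

$$
\|\theta_t-\theta^*\|\le Ce^{-c\eta t}\|\theta_1-\theta^*\|+C\xi .
$$

*(b) There is $\gamma_0=\gamma_0(\rho,\varepsilon,\Lambda)>0$ such that, for $\gamma\le\gamma_0$ and every $\theta_1$, without any concavity,*

$$
\frac1T\sum_{t=1}^T\|\nabla J(\theta_t)\|^2\le\frac{4(\sup J-J(\theta_1))}{\eta T}+C\xi^2 .
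$$

#### 3.2.2 ABOVE THE THRESHOLD

**Theorem 3.6** (Bunching)**.** *Fix $g>g_c$ and $\vartheta\in(0,1]$. Suppose $\gamma\|\Sigma_1\|=g$ and $0<\delta:=\|\mu_1\|\le c$. Let $\mathbf e$ be a unit top eigenvector of $\Sigma_1$ with $\langle\mathbf e,\mu_1\rangle\ge\vartheta\delta$. Take $T=\lceil N\log(1/\delta)/\sigma(g)\rceil$, and suppose $\nu\le\delta$ and $\xi\le c\delta$. On $\mathcal G$, there are at least $cN$ consecutive steps $t\le T$ at which*

$$
\langle\mathbf e,b_t\rangle\ge c,\qquad\text{although}\qquad\|\mu_t\|\le2\delta .
$$

*If $g\le1$, there is also such a run with $\langle\mathbf e,b_t\rangle\le-c$. The constants do not depend on $\delta$.*

On $\mathcal G$, the average of $h_i(\theta_t)$ over $Q_t$ is within $O(\xi)$ of $b_t$. The large updates therefore come from the composition of the batches. Theorems 3.4 and 3.6 identify the critical age coefficient as $\lambda_c=\kappa\|\Sigma\|/g_c$.

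Theorem 3.6 describes the onset of bunching. When the EMA memory is long, we can also show that the damage persists.

**Theorem 3.7** (Failure to converge)**.** *Fix $\rho$ and $g>1$. For every sufficiently large $\varepsilon$, we have $g_c=1$, and there are a clipping level $B$ and constants $c,C$ with the following property. Consider the noiseless scalar pool, with $n$ even,*

$$
d_i=\mu(\theta)\pm\tfrac12,\qquad \mu(\theta)=-\mathrm{clip}_{[-1/2,1/2]}(\theta),
$$

*where each sign occurs $n/2$ times, and let $\gamma=4g$. Suppose $0<\theta_1=\delta\le c$, $\nu\le\delta$ and $\xi\le c\delta$. On $\mathcal G$, every interval of at least $C/\eta$ steps in $[1,T]$ contains a step with $|\theta_t|\ge c$.*

Here the unique optimum is $0$, and the size of the excursions does not shrink with $\delta$, $\eta$ or $\xi$. For the same pool and memory, Corollary 3.5(a) gives local convergence whenever $g<1$.

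## 4 CONSEQUENCES FOR PARAMETER CHOICE

Substituting $2\pi\le\omega_*\le2\pi/L$ into (3) gives three regimes.

**Short memory.** As $\varepsilon\to0$, $g_c\to q/s$. The limit $1/(1-g_c)$ on stable amplification tends to $s/(s-q)$.

**Wide windows.** For fixed $\varepsilon$ and $\rho\to0$, $g_c\sim\rho^2(1+4\pi^2\varepsilon^2)/(2\varepsilon)$. The required age coefficient grows as $(s/q)^2$.

**Long memory.** We have $g_c=1$ if $\varepsilon\ge(2\pi^2\rho^2)^{-1}+(2\pi\rho)^{-1}$, and only if $\varepsilon\ge L^2(2\pi^2\rho^2)^{-1}$.

Table 1: Formula (3) for $n\approx40{,}000$ and $q=128$. The second row uses the settings of Order-RFT.

| $s$ | $\alpha$ | $\varepsilon$ | $g_c$ | $1/(1-g_c)$ |
|---|---|---|---|---|
| 256 | 0.9 | 0.03 | 0.50 | 2.0 |
| **512** | **0.9** | **0.03** | **0.23** | **1.30** |
| 1024 | 0.9 | 0.03 | 0.10 | 1.11 |
| 512 | 0.998 | 1.6 | 1 | unbounded |

The table evaluates a formula; we have run no training experiments. The theorems require small $\xi$ and $\nu$ and have unoptimized constants, so they do not certify a run with $q=128$.

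## 5 CONCLUSION

The age coefficient of Order-RFT sets the gain of a delayed feedback loop. Below an explicit gain, selection preconditions the pool gradient and preserves nondegenerate local optima. Above it, the cache groups prompts by gradient direction. Our results cover the raw alignment score with SGD updates, and do not cover normalized scores or adaptive optimizers. Persistent failure of the iterates is proved only for the long-memory example. The long-run behavior after oscillatory bunching remains open.

## A Proof of the Balance Law

### A.1 Keys and eligible prompts

Define the *key* of prompt $i$ as $t_i-N\hat u_i/\lambda$. A smaller key means a higher priority, and a prompt that has never been selected has key $0$. Selecting $i$ at step $u$ issues a *ticket* with key

$$
k(u,i)=u-N\psi(\langle m_{u-1},d_i^u\rangle),\qquad\psi(x)=\mathrm{clip}_{[-B,B]}(\gamma x).
$$

The ticket is *live* until $i$ is next selected, and *spent* afterwards.

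Let $E_u$ consist of the $\rho n$ prompts of smallest key at step $u$, after tie breaking. Let $k_u^*$ be the largest key in $E_u$. Put $w_u(i)=\mathbb P(i\in E_u\mid\mathcal F_{u-1})$, where $\mathcal F_{u-1}$ is the history before step $u$, and write

$$
[f]_u=\frac1{\rho n}\sum_iw_u(i)f(i).
$$

We use three test functions,

$$
f^0(i)=1,\qquad f^1(i)=h_i-\mu,\qquad f^2(i)=f^1(i)f^1(i)^\top-\Sigma .
$$

A subscript $u$ means evaluation at $\theta_u$. With the Frobenius norm for $f^2$, all three are bounded and Lipschitz in $\theta$, with dimension-free constants. The symbol $\mathbb E_u$ denotes integration over $d\sim P_i(\theta_u)$ alone.

**Lemma A.1** (Batches sample the eligible set)**.** *On an event $\mathcal G$ of probability at least $1-p$, for all $u\le T$ we have $|Q_u\setminus E_u|\le C\xi q$ and*

$$
\frac1q\sum_{i\in Q_u}\varphi(i,d_i^u)=[\mathbb E_u\varphi]_u+O(\xi).
$$

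*Here $\varphi$ is any of $d$, $f_u(i)$ or $f_u(i)\mathbf 1\{u-N\psi(\langle m_{u-1},d\rangle)\le l\}$, where $f\in\{f^0,f^1,f^2\}$ and $l$ is an integer with $|l-u|\le N$.*

*Proof.* Condition on $\mathcal F_{u-1}$, which fixes $\varphi$, and let $0<x\le1/2$. Let $V$ be the intersection of the window with $E_u$. Its size is hypergeometric with mean $q$, so $||V|-q|\le xq$ except with probability $2e^{-qx^2/3}$ (Hoeffding, 1963). One of $V$ and $Q_u$ contains the other, so they then differ in at most $xq$ prompts.

A Hilbert-space martingale starting at zero, with $k$ increments of norm at most $2$, exceeds $r$ in norm with probability at most $2e^{-r^2/(8k)}$ (Pinelis, 1994, Theorem 3.5). This applies to centered sums of $k$ vectors from the unit ball, drawn independently or without replacement; in the latter case use the Doob martingale.

Apply this bound to the tie breaking that determines $E_u$, then to $V$, which is uniform in $E_u$ given its size, and finally to the rollouts. The total error is $O(x)$ except with probability $Ce^{-cqx^2}$. Take $x=C\xi$ and a union bound over the $O(NT)$ choices. If $C\xi>1/2$, the claim follows from boundedness. □

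For the rest of this appendix, work on $\mathcal G$ under the hypotheses of (1), and write $a=a_t$. Taking $\chi_0\le1/(2\varepsilon)$, the definition of $a_t$ and the EMA recursion give

$$
a_u+\|b_u\|+\|m_u\|\le Ce^{\chi(t-u)/N}a\qquad(u<t). \tag{5}
$$

Hence, during the last $3N$ steps, $m$ moves by at most $Ca/N$ per step and $\theta$ by at most $C\nu a/N$. The hypothesis on $b$ also gives

$$
N\gamma\|m_u\|\le c_0\min\{N,u/\varepsilon\}\qquad(u<t). \tag{6}
$$

For small $c_0$, every ticket therefore satisfies $k(u,i)>0$ and $|k(u,i)-u|\le c_0N$.

### A.2 Motion of the cutoff

**Lemma A.2.** *For $u\le t$:*

1. *The cutoff $k_u^*$ is nondecreasing and is zero for $u\le LN$. If it is positive, then $u-k_u^*>(L-c_0)N$.*
2. *We have $u-k_u^*\le N$, and at most $C\xi n$ spent tickets have key greater than $k_u^*$.*
3. *If $u<t$, then $\sum_i|w_{u+1}(i)-w_u(i)|\le2q$.*

*Proof.* For $u\le LN$, at least $\rho n$ prompts have never been selected, so $k_u^*=0$. If $k_u^*>0$, more than $Ln$ prompts hold tickets with key at least $k_u^*$. These were issued in $[k_u^*-c_0N,u)$, at $q$ per step, so $u-k_u^*+c_0N>LN$. In either case, all keys issued at step $u$ exceed $k_u^*$. Thus the cutoff cannot decrease.

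A ticket with key above $k_u^*$ can have been spent at a step $u'<u$ only by a prompt in $Q_{u'}\setminus E_{u'}$. This happens at most $C\xi q$ times per step. Every ticket issued in $(k_u^*+c_0N,u)$ has such a key, and at most $Ln$ of these are live. Hence

$$
u-k_u^*-c_0N-2\le LN+C\xi(u-k_u^*+1).
$$

For small $c_0$ this gives $u-k_u^*\le N$. All tickets with key above $k_u^*$ were thus issued in the last $2N$ steps, which proves item 2.

The weight of a prompt with key $k$ is

$$
\min\left\{1,\frac{(\rho n-\#\{\text{keys}<k\})_+}{\#\{\text{keys}=k\}}\right\}.
$$

For $k\le k_u^*$, neither count increases at step $u$. So only the $q$ selected prompts can lose weight. The total weight is constant, which proves item 3. □

### A.3 Crossings of the cutoff

Suppose $t>LN$, and put $j=\lceil k_t^*\rceil$. For an integer $l\ge0$, define

$$
S_l(f)=\frac1n\sum_{u<t}\sum_{i\in Q_u}f_t(i)\big(\mathbf 1\{k(u,i)\le l\}-\mathbf 1\{u\le l\}\big).
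$$

Ticket keys are positive, so $S_0(f)=0$.

**Lemma A.3.** *For $l\in\{j-1,j\}$ with $l\ge1$, we have $\|S_l(f)\|\le C(\gamma a+\xi)$ and*

$$
S_l(f)=\big[f_l\,\mathbb E_l\psi(\langle m_l,d\rangle)\big]_l+O(a^2+\xi). \tag{7}
$$

*Proof.* A nonzero summand requires $|u-l|\le|k(u,i)-u|\le c_0N$, so $u$ lies in the last $3N$ steps. By (5), it then requires

$$
|u-l|\le R:=\lceil N\min\{c_0,C\gamma a\}\rceil\le CNa .
$$

This proves the first bound. Lemma A.2 also gives $l+R<t$.

Let $Y_u=N\psi(\langle m_{u-1},d\rangle)$ with $d\sim P_i(\theta_u)$. In each term, replace $f_t$ by $f_u$ and apply Lemma A.1. Then replace $f_u$ and $w_u$ by $f_l$ and $w_l$, using Lemma A.2. Each of the $O(Na)$ batch averages changes by $O(a)$, so

$$
S_l(f)=\frac1N\sum_{u\ge1,\ |u-l|\le R}\Big[f_l\big(\mathbb P(Y_u\ge u-l)-\mathbf 1\{u\le l\}\big)\Big]_l+O(a^2).
$$

Probabilities here concern only the auxiliary directions, with the trajectory held fixed.

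Put $Y=N\psi(\langle m_l,d'\rangle)$ with $d'\sim P_i(\theta_l)$. Both $\|m_{u-1}-m_l\|$ and $\|\theta_u-\theta_l\|$ are $O(a^2)$. By Assumption 3.1 and Markov's inequality, some coupling has $\|d-d'\|\le a$ except with probability $Ca$. On that event $|Y_u-Y|\le CNa^2$. Therefore

$$
|\mathbb P(Y_u\ge u-l)-\mathbb P(Y\ge u-l)|\le Ca+\mathbb P\big(|Y-(u-l)|\le CNa^2\big).
$$

The sum of the right side over $u$ is $O(Na^2+1)$, so we may replace $Y_u$ by $Y$. Finally, (5) and (6) give $|Y|\le\min\{R,l\}$, and hence

$$
\sum_{u\ge1,\ |u-l|\le R}\big(\mathbf 1\{Y\ge u-l\}-\mathbf 1\{u\le l\}\big)=\lfloor Y\rfloor .
$$

Dividing by $N$ proves (7). □

### A.4 Completion of the proof

Let $t>LN$, and let $D\ge0$ be the number of prompts with key at most $j$, minus $\rho n$. We claim that

$$
D/n\le C\min\{\gamma a,a^2\}+C\xi. \tag{8}
$$

If $j\ge1$, then $D$ is at most the number of tickets with key in $(j-1,j]$. That number is $q+n(S_j(f^0)-S_{j-1}(f^0))$. The main terms in (7) for $l=j$ and $l=j-1$ differ by $O(1/N)$, where the term for $l=0$ is zero. The two bounds in Lemma A.3 now give (8). If $j=0$, at least $Ln$ tickets have been issued and at most $C\xi n$ are spent, so $D\le C\xi n$.

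Write $x_u=[f_u]_u$, and split $\sum_if_t(i)$ at key $j$. Keys at most $j$ contribute $\rho nx_t+O(D)$. Larger keys correspond to live tickets, and including the spent ones costs $O(\xi n)$. Lemma A.1 and $f_t-f_u=O(\nu a)$ give

$$
\frac1n\sum_if_t(i)=\rho x_t+\frac1N\sum_{j<u<t}x_u-S_j(f)+O(D/n+\nu a+\xi). \tag{9}
$$

Taking $f=f^0$ yields

$$
|t-j-LN|\le CN\big((\gamma+\nu)a+\xi\big). \tag{10}
$$

For $f^1$ and $f^2$, the left side of (9) is zero. With $x_u=0$ for $u\le0$, we obtain

$$
\rho x_t+\frac1N\sum_{u=t-LN}^{t-1}x_u=O\big((\gamma+\nu)a+\xi\big). \tag{11}
$$

For $t\le LN$, the weights are uniform on the set $U_t$ of prompts never selected, and $|U_t|\ge\rho n$. For $f^1$ and $f^2$, the same count gives

$$
\frac{|U_t|}{n}x_t+\frac1N\sum_{u<t}x_u=O(\nu a+\xi).
$$

The discrete Gronwall inequality and (5) give $x_u=O(\nu a+\xi)$ for $u\le t$. So (11) holds in this initial phase as well.

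Thus (11) holds at every step up to $t$. Apply Lemma B.1 with $A=0$; its proof does not use this appendix. Taking $\chi_0$ below its decay rate and using (5),

$$
\|[f_t^1]_t\|+\|[f_t^2]_t\|\le C\big((\gamma+\nu)a+\xi\big). \tag{12}
$$

Since $z_u=[f_u^1]_u+O(\xi)$ by Lemma A.1, this proves (1).

For $t\le LN$, the initial-phase bound already proves (2). For $t>LN$, return to (9) with $f=f^1$. By (10) and (12), moving the lower limit of the sum to $t-LN$ costs $O(a^2)$. Equations (7) and (8) give

$$
\rho z_t+\frac1N\sum_{u=t-LN}^{t-1}z_u=\big[f_j^1\,\mathbb E_j\psi(\langle m_j,d\rangle)\big]_j+O(a^2+\nu a+\xi), \tag{13}
$$

where the main term is zero if $j=0$. Also $m_j=m_{t-LN}+O(a^2)$ by (10). When clipping is inactive, the main term equals

$$
\gamma\big(\Sigma_j+[f_j^2]_j+[f_j^1]_j\mu_j^\top\big)m_j .
$$

By (12), this is $\gamma\Sigma_tm_{t-LN}+O(a^2)$, which proves (2). □

## B The Linear Delay Equation

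### B.1 Characteristic roots

*Proof of Proposition 3.3.* Let $\mathbb H=\{\operatorname{Re}\zeta\ge0\}$ and $K(\zeta)=\rho+(1-e^{-L\zeta})/\zeta$, so that $\Gamma=(1+\varepsilon\zeta)e^{L\zeta}K$. We have $K(0)=1$. At every other point of $\mathbb H$, $|1+\rho\zeta|>1\ge|e^{-L\zeta}|$, so $K\ne0$. Also $K\to\rho$ and $K'\to0$ at infinity in $\mathbb H$. In particular, $|\Gamma(\zeta)|\ge c(1+|\zeta|)$ there.

We claim that

$$
\operatorname{Re}(\Gamma'/\Gamma)>0\quad\text{on }\mathbb H. \tag{14}
$$

Put $F=(1+\rho\zeta)e^{L\zeta}$, so that $F'=(1+\rho L\zeta)e^{L\zeta}$ and

$$
L+\frac{K'}K=\frac{F'}{F-1}-\frac1\zeta .
$$

At $\zeta=i\omega\ne0$, the real part of this function has the sign of

$$
\operatorname{Re}\big(F'(\bar F-1)\big)\ge1+\rho^2L\omega^2-\sqrt{1+\rho^2L^2\omega^2}\ge0 .
$$

The function is holomorphic on $\mathbb H$ and tends to $L$ at infinity. By the minimum principle, its real part is nonnegative throughout $\mathbb H$. Adding $\varepsilon/(1+\varepsilon\zeta)$ proves (14). In particular, $\Gamma'\ne0$ on $\mathbb H$ and $\Gamma'>0$ on $[0,\infty)$.

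For $\omega,g>0$, the equation $\Gamma(i\omega)=g$ reads

$$
(1+i\varepsilon\omega)(1+i\rho\omega)e^{iL\omega}=1+i(g+\varepsilon)\omega .
$$

Comparing moduli and arguments, it is equivalent to $g=G(\omega)-\varepsilon$ and $\Phi(\omega)\in2\pi\mathbb Z$.

Since $G\ge\varepsilon$, we have $\Phi(\omega)\le\omega$. Writing $\beta_1=\arctan\rho\omega$ and $\beta_2=\arctan\varepsilon\omega$, we also have

$$
\cos\arctan(\omega G)=\cos\beta_1\cos\beta_2\ge\cos(\beta_1+\beta_2),
$$

so $\Phi(\omega)\ge L\omega$. This proves that $\omega_*$ exists and lies in the stated interval. Since $G$ is increasing and $\Gamma(0)=1$, the least positive value of $\Gamma$ on the imaginary axis is $g_c$.

A root in $\mathbb H$ moves according to $d\zeta/dg=(g\Gamma'/\Gamma)^{-1}$, which has positive real part by (14). While it is in $\mathbb H$, it stays bounded for bounded $g$. Every such root therefore continues to all larger $g$ and moves strictly to the right. When $g$ decreases, it must reach the imaginary axis at a positive value of $g$, because $|\Gamma|\ge c$ on $\mathbb H$. That value is at least $g_c$. The remaining assertions follow. □

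### B.2 Resolvent bounds

From now on, arguments in parentheses denote time in passes. For a sequence such as $z,b,\theta$ or $a$, put $z(\tau)=z_{\lceil N\tau\rceil}$. For functions vanishing at negative times, define

$$
(\mathcal Ex)(\tau)=\frac1\varepsilon\int_0^\tau e^{-(\tau-v)/\varepsilon}x(v)\,dv,
$$

$$
(\mathcal L_Ax)(\tau)=\rho x(\tau)+\int_{\tau-L}^\tau x(v)\,dv-A(\mathcal Ex)(\tau-L).
$$

We interpolate the EMA by $m=\mathcal Eb$, so $m(t/N)=m_t$ exactly. Replacing the sums in (2), (11) and (13) by integrals costs $O(1/N)$. In particular, (2) becomes

$$
(\mathcal L_0z)(\tau)=\gamma\Sigma(\tau)m(\tau-L)+r(\tau),\qquad\|r\|\le C(a^2+\nu a+\xi). \tag{15}
$$

Write $\mathcal L_Ax=\rho x+k_A*x$. This Volterra operator has an inverse of the form $x\mapsto x/\rho+R_A*x$.

**Lemma B.1.** *Let $A$ be symmetric with spectrum in $[0,g]$. If $g<g_c$, then $\|R_A(\tau)\|\le Ce^{-c\tau}$. If $g>g_c$, then $\|R_A(\tau)\|\le Ce^{\sigma(g)\tau}$. The constants depend only on $\rho,\varepsilon,g$, and only on $\rho$ when $A=0$.*

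*Proof.* By diagonalization, it suffices to treat scalars $g'\in[0,g]$ uniformly. The Laplace transform of the operator is

$$
\Delta(\zeta)=\rho+\hat k(\zeta)=\frac{e^{-L\zeta}}{1+\varepsilon\zeta}\big(\Gamma(\zeta)-g'\big).
$$

In $\operatorname{Re}\zeta\ge-1/(2\varepsilon)$ we have $\hat k=O(1/|\zeta|)$ uniformly, so the zeros of $\Delta$ there lie in a fixed bounded set. The function $R+k/\rho^2$ has transform $\hat k^2/(\rho^2\Delta)=O(|\zeta|^{-2})$, and $k$ decays exponentially. We may therefore shift the contour in the absolutely convergent inversion integral.

If $g<g_c$, Proposition 3.3 and compactness give a half-plane $\operatorname{Re}\zeta\ge-c$ free of zeros for every $g'$. Shift to its boundary.

If $g>g_c$, cover $[0,g]$ by finitely many closed intervals, on each of which some line $\operatorname{Re}\zeta=\sigma'\in(0,\sigma(g))$ is free of zeros. Shifting to that line crosses boundedly many poles, all with real part at most $\sigma(g)$. They are simple and have bounded residues, since $\Gamma'$ is bounded away from zero on compact subsets of $\mathbb H$.

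Finally, $\mathcal L_0$ does not involve $\varepsilon$. □

## C Detailed Proofs

All arguments below take place on $\mathcal G$.

### C.1 The stable regime

For fixed $\chi>0$, summing the updates gives

$$
\|\theta_t-\theta_u\|\le C\nu e^{\chi(t-u)/N}a_t\qquad(u\le t). \tag{16}
$$

Suppose that $\|b_u\|\le C(\|\mu_u\|+\xi)+\iota a_u$ for all $u<t$. The definition of $a_t$, with (5) and (16), then gives $a_t\le C'(\|\mu_t\|+\xi)+C'(\iota+\nu)a_t$. For small $\iota$ and $\nu$, it follows that

$$
a_t\le2C'(\|\mu_t\|+\xi), \tag{17}
$$

where $C'$ does not depend on $\iota$.

*Proof of Theorem 3.4.* Choose $0<\chi\le\chi_0$ so that $3\chi$ is below both $1/\varepsilon$ and the decay rate in Lemma B.1 for $g_0$. Suppose first that Proposition 3.2 applies through step $t$. Put

$$
\tau=t/N,\qquad A=\gamma\Sigma_t,\qquad b^*=(I-A)^{-1}\mu_t,\qquad x(v)=z(v)-Ab^*\quad(0<v\le\tau).
$$

Since $b=x+b^*+(\mu-\mu_t)$, equation (15) gives

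$$
\begin{aligned}
(\mathcal L_Ax)(v)={}&(\gamma\Sigma(v)-A)m(v-L)+A\,\mathcal E(\mu-\mu_t)(v-L)+r(v)\\
&+\big((\mathcal E1)(v-L)-\rho-\min\{v,L\}\big)Ab^* .
\end{aligned}
$$

By (5) and (16), the first line has norm at most $Ce^{2\chi(\tau-v)}(a_t^2+\nu a_t+\xi)$. The second has norm at most $Ce^{-v/\varepsilon}\|\mu_t\|$. Lemma B.1 yields

$$
\|b_t-b^*\|\le C\big(e^{-\chi t/N}\|\mu_t\|+a_t^2+\nu a_t+\xi\big). \tag{18}
$$

We now prove (17) and (18) together by induction. If both hold before step $t$, then all earlier $a_u$ are small, because $\|\mu_u\|$ and $\xi$ are. So (18) supplies the hypothesis of (17), with $\iota=C(\max_{u<t}a_u+\nu)$. It also shows that all earlier $b_u$ are small enough for Proposition 3.2. Both bounds therefore hold at step $t$. The case $t=1$ needs no earlier bounds. Substituting (17) into (18) proves the theorem. □

*Proof of Corollary 3.5.* Suppose that $\|b_t-P\mu_t\|\le\|\mu_t\|/4+C\xi$ for a symmetric matrix with $I\preceq P\preceq CI$. Since $\nabla J$ is $\Lambda$-Lipschitz and $\eta\le\nu$ is small,

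$$
J(\theta_{t+1})\ge J(\theta_t)+\frac\eta4\|\mu_t\|^2-C\eta\xi^2. \tag{19}
$$

For (b), take $\gamma_0\le\min\{1,c_0\}$, so that (1) applies at every step. For small $\gamma_0$ and $\nu$, it gives (17), and then $\|z_t\|\le\|\mu_t\|/4+C\xi$. Sum (19) with $P=I$.

For (a), work until the first exit from a smaller ball on which Theorem 3.4 applies. That theorem gives $\|b_t\|\le C(\|\theta_t-\theta^*\|+\xi)$. During the first $CN$ steps, the distance to $\theta^*$ is therefore at most $C'(\|\theta_1-\theta^*\|+\xi)$. Afterwards, (19) holds with $P=(I-\gamma\Sigma_t)^{-1}$. By strong concavity,

$$
J(\theta^*)-J(\theta_{t+1})\le(1-c\eta)\big(J(\theta^*)-J(\theta_t)\big)+C\eta\xi^2 .
$$

The objective gap is comparable to $\|\theta_t-\theta^*\|^2$, which gives the stated bound. Steps have length at most $\eta$, so the bound also holds at a first exit step. It rules out that exit when the initial distance and $\xi$ are small. □

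### C.2 Onset of bunching

*Proof of Theorem 3.6.* We pass from linear to nonlinear growth by the bootstrap method of Guo & Strauss (1995). Take $\chi=0$, $A=\gamma\Sigma_1$ and $\sigma=\sigma(g)$. Define the linear response $H_A$ by

$$
\mathcal L_A(H_A-I)(\tau)=A(\mathcal E1)(\tau-L).
$$

Lemma B.1 gives $\|H_A(\tau)\|\le C_1e^{\sigma\tau}$. In the direction $\mathbf e$, the function $H_g-1$ has transform $g/(\zeta(\Gamma(\zeta)-g))$, which is $O(|\zeta|^{-2})$ at infinity in $\mathbb H$. Shifting the contour just past the rightmost poles gives

$$
H_g(\tau)=e^{\sigma\tau}\big(\Pi(\tau)+o(1)\big),\qquad
\Pi(\tau)=\sum_{\Gamma(\zeta)=g,\ \operatorname{Re}\zeta=\sigma}\frac{g\,e^{i\tau\operatorname{Im}\zeta}}{\zeta\Gamma'(\zeta)} .
$$

Here $\Pi$ is a nonzero real trigonometric polynomial. By Proposition 3.3, its constant term is nonnegative, and is zero if $g\le1$. Hence $\Pi$ takes positive values, and also negative values if $g\le1$. By almost periodicity, there are $p_0,T_0>0$ such that every interval of length $T_0$ contains a subinterval of length $p_0$ on which $\Pi\ge p_0$. If $g\le1$, the same holds for $-\Pi$.

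Put $Y(\tau)=\delta e^{\sigma\tau}$, and define $\tau_1$ by $Y(\tau_1)=y_1$, where $y_1<1$ is a small constant. We show by induction that $\|b_t\|\le2C_1Y(t/N)$ for $t\le N\tau_1$.

If this holds before step $t$, then Proposition 3.2 applies. For $\tau\le t/N$ we have $a(\tau)\le CY(\tau)$ and $\|\theta(\tau)-\theta_1\|\le C\nu Y(\tau)$. Since $\nu\le\delta\le Y$, equation (15) becomes

$$
(\mathcal L_Az)(\tau)=A(\mathcal E1)(\tau-L)\mu_1+O(Y(\tau)^2+\xi).
$$

Lemma B.1 gives

$$
\|b(\tau)-H_A(\tau)\mu_1\|\le C\big(Y(\tau)+\xi/\delta\big)Y(\tau).
$$

For small $y_1$ and $\xi/\delta$, the right side is at most $\min\{C_1,\vartheta p_0/4\}Y(\tau)$. This closes the induction.

For small $\delta$, the $o(1)$ term has absolute value at most $p_0/2$ on $[\tau_1-T_0,\tau_1]$. At each step in a subinterval where $\pm\Pi\ge p_0$, we obtain

$$
\pm\langle\mathbf e,b_t\rangle\ge\tfrac14\vartheta p_0\,y_1e^{-\sigma T_0}.
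$$

At these steps, $\|\mu_t\|\le\delta+C\nu y_1\le2\delta$. □

### C.3 Persistent excursions

*Proof of Theorem 3.7.* The long-memory bound in Section 4 gives $g_c=1$. We show that the system behaves as a relaxation oscillator. Take $\chi=0$ and $B=2y$, and put

$$
\Psi(m)=\mathrm{clip}_{[-y,y]}(gm),\qquad \bar m=y/g,\qquad \ell=y-\bar m .
$$

Constants $C_0$ depend only on $\rho$ and $g$, whereas $C$ may also depend on $\varepsilon$. We choose $\varepsilon$ large, then $y$ small, and then require $\delta\le\ell/2$ and $\xi/\delta$ small.

*Reduction to two variables.* Here $f^1=\pm1/2$, and $f^1\psi(mf^1)=\Psi(m)$ for either sign. By (1), $\mu_j=b_j-z_j=O(a)$. Thus (13), together with the initial-phase bound, gives

$$
(\mathcal L_0z)(\tau)=\Psi(m(\tau-L))+O(a^2+\nu a+\xi).
$$

The inverse of $\mathcal L_0$ is convolution with a signed measure of mass $1/K(0)=1$. Its total variation and first absolute moment are at most $C_0$. Put $M(\tau)=\sup_{v\le\tau}(|\theta(v)|+|m(v)|)\ge\delta$. Then

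$$
\begin{aligned}
|z|&\le C_0\min\{y,M\}+C(a^2+\nu a+\xi),\\
|z-\Psi(m)|&\le C_0\sup_{v\le\tau}|m'(v)|+C(a^2+\nu a+\xi).
\end{aligned} \tag{20}
$$

While $|\theta_t|\le1/2$, we have $\theta_{t+1}=(1-\eta)\theta_t+\eta z_t$. For small $y$, induction using the first line of (20) keeps $|z|$, $|\theta|$, $|b|$ and $|m|$ below $C_0y$. Proposition 3.2 therefore applies throughout $[1,T]$.

The same line gives $a+|b|\le C_0M$ after the small terms are absorbed. Since $\varepsilon m'=b-m$, it follows that $|m'|\le C_0M/\varepsilon$. The second line of (20) now yields

$$
|\varepsilon m'+\theta-\Psi(m)+m|\le\iota M,\qquad \iota=C_0/\varepsilon+C(y+\xi/\delta). \tag{21}
$$

Our choices make $\iota$ as small as we wish in terms of $\rho$ and $g$. Summing the parameter updates also gives

$$
\theta(\tau)-\theta(\tau_0)=\nu\int_{\tau_0}^\tau m(v)\,dv+O(\nu y). \tag{22}
$$

*The cycle.* Fix $C_2\ge1$, depending only on $\rho$ and $g$, such that $M\le C_2\ell/2$ throughout. Call $\tau_0$ a *launch* if

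$$
m(\tau_0)=0,\qquad|\theta(\tau_0)|\ge\delta,\qquad M(\tau_0)\le C_2|\theta(\tau_0)| .
$$

Time zero is a launch, with $\theta(0)=\delta$. By symmetry, consider a launch with $\theta_0:=\theta(\tau_0)>0$.

While $|\theta-\theta_0|\le\theta_0/2$ and $m$ decreases within $[-\bar m,0]$, we have $M\le(C_2+2)\theta_0+|m|$. For small $\iota$, (21) gives

$$
\varepsilon m'\le-\theta_0/4-(g-1)|m|/2 .
$$

So $m$ keeps decreasing, and integration gives $\int|m|\le Cy$ over this phase. By (22) and $\nu\le\theta_0$, we have $|\theta-\theta_0|\le Cy\theta_0\le\theta_0/4$. The phase can therefore end only at $m=-\bar m$, and it does so within $C/\delta\le C/\nu$ passes.

At $m=-\bar m$, (21) gives $\varepsilon m'\le-\theta-\ell+\iota M$. This is negative whenever $\theta>-3\ell/4$. Hence $m\le-\bar m$ until $\theta\le-3\ell/4$. By (22), that happens within a further $C/\nu$ passes.

From then until the next zero of $m$, equation (22) gives

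$$
\theta\le-3\ell/4+C\nu y\le-\ell/2 .
$$

That zero, if it occurs, is another launch. Consequently, $|\theta|$ cannot remain below $\ell/2$ for more than $C/\nu$ passes, which is $C/\eta$ steps. □
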